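# Minimax invariant quantile regression when few environments are informative

Claude

*Autonomous unpublished manuscript*

## Abstract

In invariant quantile regression, $m$ environments share one linear conditional quantile, and their noise laws are otherwise unrelated. The error bound of Fu and Jiang (2026) requires the noise density at this quantile to be positive only on average over environments. We study how far it can be improved when $k$ environments have density bounded below near the quantile, each environment has $n$ observations, and the parameter is bounded. Under the original assumptions, in any fixed dimension $p\ge2$ and for $k\le m/2$, no estimator beats the pooled rate $1\wedge(\sqrt{m/n}/k)$, even if the informative environments are known. Faster rates are possible when exogeneity holds within each environment. In that case, for fixed dimension and no endogenous variables, we determine the minimax error for all $(n,m,k)$ up to constants. It is the oracle rate $(nk)^{-1/2}$ plus the minimum of $n$ explicit terms, truncated at one. If the noise densities are also Lipschitz and $nk$ is large, the number of observations per environment needed for the oracle rate has order $(k\wedge\ell)\log^2\{\mathrm e\ell/(k\wedge\ell)\}$, where $\ell=\log(\mathrm em/k)$. Under an identification condition, the upper bounds extend to unknown endogenous variables when $n\ge2$ and $nm$ is large.

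## 1 Introduction

Multi-site studies combine sources of very different quality. A few laboratories may measure a response precisely while most measure it poorly, and the analyst seldom knows which are which. Quantile invariance suits such data because it ties the sources together at one point of the outcome distribution and leaves the rest free.

The same freedom makes estimation difficult. An environment helps to locate a quantile only through the mass it places near that quantile. Pooling lets the other environments add noise, while ranking the environments individually requires many observations from each. This paper quantifies what can be achieved between these two approaches.

### 1.1 Related Work

Invariant prediction originates with Peters et al. (2016). Fan et al. (2024) give a sample-efficient estimator under mean invariance. Goddard et al. (2022) and Gu et al. (2025) prove statistical and computational lower bounds for finding the invariant set. Our lower bounds have a different source and hold without any endogenous variable.

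Fu and Jiang (2026), henceforth FJ, introduce invariant quantile regression (IQR). Under suitable tuning, their Theorem 4.3 gives error $\sqrt{p/(nm)}$ up to logarithms, provided $n$ is at least of order $\log m$. Its constant depends on a lower bound $f_l$ for the *environment-averaged* noise density (their Assumption 4.4). Individual environments may therefore be uninformative. If only $k$ are informative, $f_l$ can be of order $k/m$, and the usual $1/f_l$ scaling gives the *pooled rate* $\sqrt{pm/n}/k$.

The closest other literature concerns heteroskedastic estimation from one observation per source (Chierichetti et al., 2014). Our assumption of $k$ informative environments is modeled on the subset-of-signals model of Liang and Yuan (2020). For Gaussian noise, Compton and Valiant (2024) match their lower bound up to logarithms. Diakonikolas et al. (2025), Han et al. (2026) and Compton and Schramm (2026) treat higher dimensions, empirical Bayes estimation and regression. Pensia et al. (2019) and Devroye et al. (2023) allow symmetric unimodal noise.

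These methods use the shape of the noise, which IQR does not constrain. Mizera and Wellner (1998) study the pooled median of non-identically distributed data. Efficient weighting by the noise density is classical when that density can be estimated (Newey and Powell, 1990).

We borrow the following ideas.

- Residual signs give finite-sample tests in quantile models (Chernozhukov et al., 2009).
- Pairwise tests on a net yield an estimator (Le Cam, 1973; Birgé, 1983).
- Drawing the quality of each source at random gives lower bounds (Chierichetti et al., 2014; Liang and Yuan, 2020).
- Poor sources numerous enough to disturb a local test must improve the median (Compton and Valiant, 2024). Our test iterates a dichotomy of this kind.

### 1.2 Model Formulation and Our Contributions

Let $|\mathcal E|=m$. From each $e\in\mathcal E$ we observe $n$ i.i.d. copies of $(x^{(e)},y^{(e)})\in\mathbb R^p\times\mathbb R$. The IQR model at a fixed level $\tau\in(0,1)$ is

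$$y^{(e)}=\beta^{*\top}x^{(e)}+\varepsilon^{(e)},\qquad \mathbb P(\varepsilon^{(e)}\le0\mid x^{(e)}_{S^*})=\tau,\qquad S^*=\mathrm{supp}(\beta^*).\tag{1.1}$$

As in FJ, the endogenous set is

$$G=\Big\{j\notin S^*:\sum_e\mathbb E\big[\{\mathbf 1(\varepsilon^{(e)}\le0)-\tau\}x_j^{(e)}\big]\ne0\Big\}.$$

Write $U^*=[p]\setminus G$. We make three contributions, all for a bounded parameter.

- **A barrier under pooled exogeneity.** Under the assumptions of FJ, the pooled rate cannot be improved by knowing the informative environments (Theorem 4.1).
- **The minimax rate under environment-wise exogeneity.** We construct an estimator that needs no symmetry, smoothness or moments of the noise. For $G=\emptyset$ its error is optimal for all $(n,m,k)$, up to a factor of order $\sqrt{\log(\mathrm ep)}$ (Theorems 4.2 and 4.3).
- **The sample size for the oracle rate under Lipschitz densities.** In the same model with fixed $p$, we determine up to constants how large $n$ must be to attain error of order $(nk)^{-1/2}$ (Theorem 4.4). The answer is $(\log\log m)^2$ for $k=1$, and $\log m$ for $k=m^a$ with $0<a<1$.

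**Notation:** Euler's number is $\mathrm e$, and $\bar\tau=\tau(1-\tau)$. We write $\|\cdot\|$ for the Euclidean norm, $\wedge$ for minimum and $\vee$ for maximum. The unit-variance normal law whose $\tau$-quantile is zero has density $\phi$ and distribution function $\Phi$. Constants $c,C>0$ may change between statements and do not depend on $n,m,k,p$.

## 2 Problem Setup and Informative Environments

### 2.1 Problem Formulation

**Assumption 2.1.** The environments are independent, $x_1^{(e)}\equiv1$, and $\|\beta^*\|\le R$ for some $R\ge1$. For all $e$ and all unit vectors $u$, $\mathbb E(u^\top x^{(e)})^2\ge\lambda_L>0$ and $\mathbb E(u^\top x^{(e)})^4\le\sigma^4$.

**Assumption 2.2 (Environment-wise Exogeneity).** $\mathbb P(\varepsilon^{(e)}\le0\mid x_{U^*}^{(e)})=\tau$ for every $e$.

**Assumption 2.3 (Informative Environments).** In at least $k\ge1$ environments, $\varepsilon^{(e)}$ given $x_{U^*}^{(e)}$ has a density that is at least $f_0>0$ on $[-1,1]$.

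**Assumption 2.4 (Lipschitz Densities).** In every environment, $\varepsilon^{(e)}$ given $x_{U^*}^{(e)}$ has an $l_0$-Lipschitz density.

The design conditions are weaker than those of FJ. Assumption 2.2 is an additional requirement, although it reduces to (1.1) when $U^*=S^*$. Assumption 2.4 is their Assumption 4.4(iii) with $U^*$ in place of $S^*$. We impose it only where stated.

Let $\mathcal P$ be the class of models (1.1) with $G=\emptyset$ and $R=1$ that satisfy Assumptions 2.1–2.3. Let $\mathcal P_{\rm Lip}\subset\mathcal P$ also impose Assumption 2.4. For these classes we fix any constants with

$$\lambda_L\le1,\qquad\sigma^4\ge3,\qquad l_0\ge1,\qquad f_0\le\tfrac12\bar\tau\min_{|u|\le2}\phi(u).$$

The minimax error $\mathfrak R(\cdot)$ of a class is the infimum of those $\delta$ for which some estimator satisfies $\mathbb P(\|\hat\beta-\beta^*\|>\delta)\le1/4$ throughout the class.

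### 2.2 Rate Functions

For $d>0$ and integers $r\ge1$, define

$$\Lambda_r(d)=r\Big\{\frac{nd}k\Big(1\vee\frac m{nd}\Big)^{2^{-r}}\Big\}^{1/r},\qquad \Psi(d)=\sqrt{\frac d{nk}}+\frac1n\min_{1\le r\le n}\Lambda_r(d).$$

Both functions are nondecreasing in $d$. Multiplying $d$ by $a\ge1$ multiplies them by at most $a$. The first term of $\Psi$ is the oracle rate. When $m\ge nd$, the term with $r=1$ is the pooled rate $\sqrt{dm/n}/k$. We also set

$$\ell=\log\frac{\mathrm em}k,\qquad n^*=(k\wedge\ell)\log^2\frac{\mathrm e\ell}{k\wedge\ell}.$$

## 3 Sequentially Weighted Invariant Quantile Regression

The estimator compares candidates in pairs. An environment receives weight in a comparison after enough of its observations have fallen between the two fitted hyperplanes.

Fix a resolution $\delta\in(0,1]$ and a confidence parameter $t\ge1$. Put

$$\kappa=\sqrt{\lambda_L/2},\qquad\nu=\frac{\lambda_L^2}{4\sigma^4},\qquad\zeta=\frac{\kappa\nu\delta}{8\sigma p},\qquad\mathcal N=\{\beta\in\zeta\mathbb Z^p:\|\beta\|\le R+1\}.$$

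Consider $\beta,\beta'\in\mathcal N$ at distance $D=\|\beta-\beta'\|\ge\delta$, and let $S$ be the union of their supports. Define

$$\omega(x)=\zeta\|x_S\|_1,\qquad s(x)=\mathrm{sign}\{x^\top(\beta-\beta')\}\,\mathbf 1\{|x^\top(\beta-\beta')|>2\omega(x)\},$$

$$\xi(\beta,\beta')=s(x)\big[\mathbf 1\{y\le x^\top\beta-s(x)\omega(x)\}-\tau\big],\qquad b=\xi(\beta,\beta')+\xi(\beta',\beta).$$

The margin $\omega$ absorbs the rounding error of the grid. The variable $b$ takes values in $\{0,1\}$. It indicates that $y$ lies in the interval between $x^\top\beta$ and $x^\top\beta'$, shortened by $\omega(x)$ at each end.

Write $\xi_{ei}$ and $b_{ei}$ for these quantities at observation $i$ of environment $e$. Set

$$N_e=\sum_ib_{ei},\qquad A_r=\#\{e:N_e\ge r\},\qquad T_r(\beta,\beta')=\sum_{e,i}\xi_{ei}(\beta,\beta')\,\mathbf 1\Big\{\sum_{i'<i}b_{ei'}\ge r\Big\}.$$

The construction rests on the identity

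$$T_r(\beta,\beta')+T_r(\beta',\beta)=\sum_e(N_e-r)_+.\tag{3.1}$$

If neither score is large, few environments can have many more than $r$ observations between the hyperplanes. The scores at the next level are then less noisy.

**Definition 3.1 (Ladder Test).** Given $d\ge1$ and integers $L,h\ge1$, put $r_0=0$ and $a_0=m$. For $0\le j<L$, put

$$d_j=2^{L-1-j}d,\qquad r_{j+1}=r_j+\lceil h2^{-(L-1-j)}\rceil,\qquad a_{j+1}=\frac{\sqrt{2nd_ja_j}}{r_{j+1}-r_j}.$$

We say that $\beta'$ *eliminates* $\beta$ if, for some $j<L$, both $A_{r_j}\le a_j$ and $T_{r_j}(\beta,\beta')>\sqrt{nd_ja_j/2}$.

For a pair at distance $D$ we use

$$d=t+2p\log(12D/\zeta),\qquad q=f_0\kappa\nu(D\wedge1)/4.\tag{3.2}$$

Let $r$ minimize $\Lambda_r(d)$ over $1\le r\le n$. Take $(L,h)=(r,1)$ if $nq\le72r$, and $L=h=\lfloor nq/6\rfloor$ otherwise.

Finally, let $\hat U\subseteq[p]$ be a set of retained variables, possibly computed from the same data. When $G=\emptyset$ we use $\hat U=[p]$. The candidates are the points of $\mathcal N$ supported in $\hat U$. The estimator $\hat\beta$ is any candidate that no candidate at distance at least $\delta$ eliminates, and is zero if there is none.

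## 4 Theoretical Analysis

### 4.1 Effect of Pooled Exogeneity: A Lower Bound at the Pooled Rate

We first show that Assumption 2.2 cannot be dropped.

**Theorem 4.1 (Pooled Rate).** *Let $p\ge2$ and $k\le m/2$, and fix a set $\mathcal I$ of $k$ environments. There is a family of models (1.1) with $G=\emptyset$ and the following properties.*

*(i) Each model satisfies Assumptions 2.1, 2.3 and 2.4, with $R=1$ and informative set $\mathcal I$. It also satisfies Assumptions 4.1, 4.2, 4.4 and 4.5 of FJ, with $f_l=\bar\tau k/(10m)$ and all other constants equal to one.*

*(ii) For every estimator, in some model of the family, with probability at least $1/3$,*

$$\|\hat\beta-\beta^*\|\ge\frac1{10}\min\Big\{\frac1k\sqrt{\frac{pm}n},\ \frac1{\sqrt p}\Big\}.$$

The reason is that $G$ is defined by a pooled score. A variable with an effect in the informative environments counts as exogenous when tiny opposite effects elsewhere cancel it. Checking for that cancellation requires all the environments.

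### 4.2 Non-asymptotic Estimation and the Minimax Rate

Write $d_t=t+p\log(\mathrm epR)$.

**Theorem 4.2 (Non-asymptotic $\ell_2$ Error Bound).** *Under Assumptions 2.1–2.3, there is $C=C(\lambda_L,\sigma,f_0)$ with the following property. If $\delta:=C\Psi(d_t)\le1$, the estimator of Section 3 satisfies*

$$\mathbb P(\|\hat\beta-\beta^*\|\le2\delta)\ge\mathbb P(S^*\subseteq\hat U\subseteq U^*)-\mathrm e^{-t}.\tag{4.1}$$

**Theorem 4.3 (Minimax Rate).** *For all $n,p\ge1$ and $1\le k\le m$,*

$$\frac c{\sqrt{\log(\mathrm ep)}}\big\{\Psi(p\log(\mathrm ep))\wedge1\big\}\le\mathfrak R(\mathcal P)\le C\big\{\Psi(p\log(\mathrm ep))\wedge1\big\}.$$

*In particular, for fixed $p$, $\mathfrak R(\mathcal P)\asymp\Psi(1)\wedge1$ uniformly in $(n,m,k)$.*

The lower bound uses only densities bounded by one. It hides the informative environments among several layers of weakly informative ones, each layer masked by the one before it.

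### 4.3 Lipschitz Densities: The Sample Size for the Oracle Rate

Under Assumption 2.4, observations at a constant distance from the quantile carry information about the density at the quantile. The next result shows when this makes the oracle rate attainable.

**Theorem 4.4 (Oracle Threshold).**

*(i) Under Assumptions 2.1–2.4, there are $c,C$ depending only on $(\lambda_L,\sigma,f_0,l_0)$ with the following property. If $n\ge Cn^*$ and $d_t\le cnk$, some estimator satisfies (4.1) with $\delta=C\sqrt{d_t/(nk)}$.*

*(ii) There is $c=c(\tau)>0$ such that, for every $W\ge1$ and some $c_W=c_W(\tau)>0$,*

$$n\le c_Wn^*\quad\Longrightarrow\quad\mathfrak R(\mathcal P_{\rm Lip})\ge c\wedge\frac W{\sqrt{nk}}.$$

*(iii) There are $c,C$ depending only on $\tau$ such that, for all $n,m,k$,*

$$\mathfrak R(\mathcal P_{\rm Lip})\ge c\max\Big\{\frac1{\sqrt{nk}},\ \frac{\Psi(1)\wedge1}{\Gamma}\Big\},\qquad\Gamma=\{C(1+\ell/n)\}^n.$$

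Since $n^*\le2\log(\mathrm em)$, part (i) covers the regime $n\gtrsim\log m$ considered by FJ, with a large enough constant. Up to logarithms, it improves the pooled rate by the factor $\sqrt{m/k}$.

### 4.4 Removing Endogenous Variables

Let $\psi^{(e)}(\beta)=\mathbf 1\{y^{(e)}\le\beta^\top x^{(e)}\}-\tau$. Define

$$\mathsf J(\beta)=\frac1m\sum_e\sum_{j:\beta_j\ne0}\{\mathbb E\psi^{(e)}(\beta)x_j^{(e)}\}^2,\qquad s_-=\inf\{\mathsf J(\beta):\|\beta\|\le R,\ \mathrm{supp}(\beta)\cap G\ne\emptyset\}.$$

The condition $s_->0$ is the unsmoothed form of Assumption 4.5 of FJ. For $n\ge2$, an unbiased estimator of $\mathsf J$ is

$$\tilde{\mathsf J}(\beta)=\frac1{m\lfloor n/2\rfloor}\sum_e\sum_{i\le n/2}\psi^{(e)}_{2i-1}(\beta)\psi^{(e)}_{2i}(\beta)\sum_{j:\beta_j\ne0}x^{(e)}_{2i-1,j}x^{(e)}_{2i,j}.$$

**Proposition 4.5.** *Suppose Assumption 2.1 holds, $n\ge2$ and $0<s_0\le s_-$. Let $\hat U$ be the union of the supports of all $\beta$ with $\|\beta\|\le R$ and $\tilde{\mathsf J}(\beta)\le s_0/2$. Then*

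$$\mathbb P(S^*\subseteq\hat U\subseteq U^*)\ge1-\frac{C\sigma^2}{s_0}\sqrt{\frac{p^3\log(nm)}{nm}}.$$

For fixed $p$ and $s_0$, Theorems 4.2 and 4.4(i) therefore apply with unknown endogenous variables once the total sample size is large. No minimum signal condition is needed.

## 5 Illustration

We fix $p$ throughout this section.

**Example 1 (One Informative Environment).** For $k=1$,

$$\mathfrak R(\mathcal P)\asymp1\wedge\Big\{\frac1{\sqrt n}+\frac{\log\log(4m)}n\Big\}.$$

For the lower bound, note that

$$\Lambda_r(1)\ge rm^{2^{-r}/r}\ge r+2^{-r}\log m\ge c\log\log(4m).$$

For the upper bound, $r=\lceil\log_2\log_2(4m)+\log_2n\rceil$ gives $\Lambda_r(1)\le4r$. If this $r$ exceeds $n$, the displayed rate is of order one.

Thus order $(\log\log m)^2$ observations per environment suffice for the oracle rate. By Theorem 4.4(ii), Lipschitz densities do not reduce this order.

**Example 2 (Polynomially Many Informative Environments).** Let $k=\lceil m^a\rceil$ with $0<a<1$, and let $m\to\infty$. If $n=o(\log m)$, then $\Gamma=m^{o(1)}$. Theorems 4.3 and 4.4(iii) show that both classes have minimax error

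$$m^{-\gamma+o(1)},\qquad\gamma=\max_{1\le r\le n}\frac{(a-2^{-r})_+}r.$$

For $r\le n$, level $r$ attains the maximum when $(r+2)2^{-r-1}\le a\le(r+1)2^{-r}$. In $\mathcal P_{\rm Lip}$ the exponent rises to $a/2$ at $n=\lceil C\log m\rceil$. The table lists some exponents.

| $k$ | Pooled rate | $4\le n=o(\log m)$, either class | $n=\lceil C\log m\rceil$, Lipschitz class |
|---|---|---|---|
| $m^{3/4}$ | $1/4$ | $1/4$ | $3/8$ |
| $m^{1/2}$ | $0$ | $1/8$ | $1/4$ |
| $m^{1/4}$ | $0$ | $3/64$ | $1/8$ |

## 6 Conclusion

Under pooled exogeneity, the error of IQR is limited by the environment-averaged density. Under environment-wise exogeneity, the minimax error in fixed dimension is $\Psi(1)\wedge1$. With Lipschitz densities, the oracle rate becomes attainable at sample size of order $n^*$.

Several questions remain. Theorem 4.3 leaves a factor $\sqrt{\log(\mathrm ep)}$. We have not determined the Lipschitz rate up to constants below the threshold, nor optimized the power of $p$ in Proposition 4.5. Our estimators use $k$ and the constants in the assumptions, and their running time is at least exponential in $p$.

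## Supplementary Material

### A.1 Proof of Theorem 4.2

Round each coordinate of $\beta^*$ away from zero to a multiple of $\zeta$, leaving zeros unchanged. The result $\beta^\circ$ lies in $\mathcal N$, has support $S^*$, and satisfies $\|\beta^\circ-\beta^*\|\le\delta$.

Call $\beta'\in\mathcal N$ a *rival* if it is supported in $U^*$ and $D=\|\beta'-\beta^\circ\|\ge\delta$. For the pair $(\beta^\circ,\beta')$, the functions $s$ and $\omega$ depend only on $x_{U^*}$, and $|x^\top(\beta^\circ-\beta^*)|\le\omega(x)$.

**Lemma A.1.** *For a rival $\beta'$, we have $\mathbb E[\xi(\beta^\circ,\beta')\mid x_{U^*}]\le0$ in every environment. In an informative environment, $\mathbb Eb\ge q$.*

*Proof.* If $s=1$, the threshold $x^\top\beta^\circ-s\omega$ is at most $x^\top\beta^*$. If $s=-1$, it is at least $x^\top\beta^*$. Assumption 2.2 gives the first claim.

For the second, let

$$\mathcal X=\{x:|x^\top(\beta^\circ-\beta')|\ge\kappa D,\ \|x_S\|_1\le2\sigma p/\nu\}.\tag{A.1}$$

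The Paley–Zygmund and Markov inequalities give $\mathbb P(x\in\mathcal X)\ge\nu/2$. On $\mathcal X$ we have $\omega\le\kappa\delta/4$. There, $b=1$ on an interval of values of $\varepsilon$ that has length at least $\kappa D/2$ and an endpoint within $2\omega\le1/2$ of zero. Its intersection with $[-1,1]$ has length at least $\kappa(D\wedge1)/2$. Now apply Assumption 2.3. ∎

**Lemma A.2.** *Let $\beta'$ be a rival, and put $M=1\vee m/(nd)$.*

*(a) For any $L,h$, the rival eliminates $\beta^\circ$ with probability at most $2\mathrm e^{-d}$.*

*(b) If neither point eliminates the other, then $A_{r_L}\le a_L$. Moreover, $a_L\le16ndM^{2^{-L}}$ when $h=1$, and $a_L\le32ndM^{2^{-h}}/h^2$ when $L=h$.*

*(c) If $q\ge10^4\Psi(d)$ and $L,h$ are chosen as in Section 3, then $\mathbb P(A_{r_L}\le a_L)\le\mathrm e^{-d}$.*

*Proof.* (a) Given $x_{U^*}$, the variable $\xi(\beta^\circ,\beta')$ has nonpositive mean and a range of length at most one. Hoeffding's lemma gives $\mathbb E\mathrm e^{\theta\xi}\le\mathrm e^{\theta^2/8}$ for $\theta\ge0$.

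The weights in $T_r$ are predictable in the lexicographic order on $(e,i)$, and their sum $V_r$ is at most $nA_r$. Hence $\mathbb E\exp(\theta T_r-\theta^2V_r/8)\le1$. Optimizing over $\theta$ gives

$$\mathbb P\{T_r(\beta^\circ,\beta')>z,\ A_r\le a\}\le\exp\{-2z^2/(na)\}.$$

The elimination probability is therefore at most $\sum_j\mathrm e^{-d_j}\le2\mathrm e^{-d}$.

(b) We have $A_0=a_0$. If $A_{r_j}\le a_j$ and neither point is eliminated, (3.1) yields

$$(r_{j+1}-r_j)A_{r_{j+1}}\le\sum_e(N_e-r_j)_+\le\sqrt{2nd_ja_j}.$$

Thus $A_{r_{j+1}}\le a_{j+1}$, and the first claim follows by induction.

With $u_j=a_j/(nd)$ and $i=L-1-j$, we have $u_{j+1}\le2^{(1+3i)/2}\sqrt{u_j}/h$. Consequently,

$$u_L\le M^{2^{-L}}\prod_{i=0}^{L-1}\{2^{(1+3i)/2}/h\}^{2^{-i}}\le16M^{2^{-L}}h^{-2+2^{1-L}}.$$

Both bounds follow, since $h^{2^{1-h}}\le2$.

(c) Put $\lambda=nq$ and $K=k/(nd)$, and let $r$ be the minimizing index. By Lemma A.1, $N_e$ stochastically dominates $\mathrm{Bin}(n,q)$ in each informative environment.

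Suppose first that $\lambda\le72r$, so that $r_L=r$. Lower the success probability to $q/72$, and split the trials into $r$ blocks of size at least $n/(2r)$. Each block contains a success with probability at least $\lambda/(288r)$. Thus $A_r$ dominates a binomial variable with mean

$$k\Big(\frac\lambda{288r}\Big)^r\ge32ndM^{2^{-r}}\ge2a_L.$$

The Chernoff bound gives $\mathbb P(A_r\le a_L)\le\mathrm e^{-4d}$.

Suppose next that $\lambda>72r$. Then $h\ge12r$, $h\ge\lambda/8$ and $r_L\le3h\le\lambda/2$. Also,

$$M^{2^{-r}}=K\{\Lambda_r(d)/r\}^r\le K\mathrm e^{\Lambda_r(d)}\le K\mathrm e^{h/2}.$$

Since $h-r\ge h/2$, it follows that $M^{2^{-h}}\le2(K\vee1)$. Using $h\ge12$ and $h\ge1250K^{-1/2}$, we obtain $a_L\le64nd(K\vee1)/h^2<k/2$.

An informative environment has $N_e<\lambda/2$ with probability at most $\mathrm e^{-\lambda/8}$. This happens in at least half of $k$ such environments with probability at most $2^k\mathrm e^{-k\lambda/16}\le\mathrm e^{-k\lambda/32}$. Finally, $k\lambda\ge knq^2\ge10^8d$. ∎

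**Lemma A.3.** *Let $F>0$ be nondecreasing, with $F(ad)\le aF(d)$ for $a\ge1$. There is $C_1=C_1(\lambda_L,\sigma,f_0)$ such that, if $\delta=C_1F(d_t)\le1$, every pair in (3.2) satisfies $q\ge F(d)$.*

*Suppose further that, for each rival, with probability at least $1-12\mathrm e^{-d}$, the point $\beta^\circ$ eliminates it and is not eliminated by it. Then (4.1) holds.*

*Proof.* Since $D\le4R(D\wedge1)$ and $\log u\le u$, we have $d\le C_2d_t(D\wedge1)/\delta$ for some $C_2=C_2(\lambda_L,\sigma)\ge1$. Thus $F(d)\le C_2(D\wedge1)/C_1\le q$ when $C_1$ is large.

For $j\ge0$, at most $(6\cdot2^j)^p$ rivals have $2^j\zeta\le D<2^{j+1}\zeta$. Hence

$$\sum_{\rm rivals}\mathrm e^{-d}\le\mathrm e^{-t}\sum_{j\ge0}(6\cdot2^j)^p(12\cdot2^j)^{-2p}\le\mathrm e^{-t}/12.$$

With probability at least $1-\mathrm e^{-t}$, the point $\beta^\circ$ therefore wins all these comparisons. If also $S^*\subseteq\hat U\subseteq U^*$, then $\beta^\circ$ survives and every survivor is within $\delta$ of it. ∎

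Theorem 4.2 follows from Lemmas A.2 and A.3 with $F=10^4\Psi$. ∎

### A.2 Proof of Theorem 4.4(i)

After replacing $n$ by $\lfloor n/3\rfloor$, we may assume that each environment has three independent batches of size $n$. Let

$$w=\min\{1/4,\ f_0\nu/(40l_0)\}.$$

We apply Lemma A.3 with $F(d)=C_3\sqrt{d/(nk)}$ for a large constant $C_3\ge72$. The condition $d_t\le cnk$ ensures $\delta\le w$.

For an ordered pair $(\beta,\beta')$, define $\mathcal X$ as in (A.1) with $\beta$ in place of $\beta^\circ$. Use the following test.

1. If $k\ge\ell$, put $\mathcal E_1=\mathcal E$. Otherwise run the ladder test on the first batch with $L=h=\lfloor nq/6\rfloor$, and put $\mathcal E_1=\{e:N_e\ge r_L\}$.
2. Let $\mathcal E_2$ contain those $e\in\mathcal E_1$ in which a fraction at least $\frac34wf_0\nu$ of the second batch satisfies $x\in\mathcal X$ and $|y-x^\top\beta'|\le w$.
3. Say that $\beta'$ eliminates $\beta$ if it did so in step 1, or if on the third batch
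$$\sum_{e\in\mathcal E_2}\sum_i\xi_{ei}(\beta,\beta')>\sqrt{n|\mathcal E_2|d/2}.$$

By Lemma A.2(a) and Hoeffding's lemma, a rival eliminates $\beta^\circ$ with probability at most $3\mathrm e^{-d}$. It remains to analyze the ordered pair $(\beta',\beta^\circ)$ when step 1 eliminates neither point.

*Step 1 leaves few environments.* We claim that

$$|\mathcal E_1|\le k\exp(2n/C-1).\tag{A.2}$$

If $k\ge\ell$, this follows from $n\ge C\ell$. If $k<\ell$, then $n\ge Ck\log^2(\mathrm e\ell/k)$. Hence $nq\ge72$, $M\le m/k$, and

$$h\ge9\sqrt{nd/k}\ge\log_2(\ell/k).$$

Lemma A.2(b) gives $|\mathcal E_1|\le kM^{2^{-h}}\le k\mathrm e^k$, which implies (A.2).

*Step 2 detects mass between the hyperplanes.* In environment $e$, let

$$p_e=\mathbb P(x\in\mathcal X,\ |y-x^\top\beta^\circ|\le w),\qquad f_e=\mathbb E\big[f_{\varepsilon\mid x_{U^*}}(0)\mathbf 1\{x\in\mathcal X\}\big].$$

Call $e$ *strong* if $p_e\ge wf_0\nu/2$, and *weak* otherwise. On $\mathcal X$ we have $\omega\le w$, so the window in $p_e$ lies in $|\varepsilon|\le2w$. Informative environments therefore have $p_e\ge wf_0\nu$.

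The interval from Lemma A.1 has a part of length $w\wedge(\kappa D/2)$ inside $|\varepsilon|\le3w$. By Assumption 2.4,

$$p_e\le2w(f_e+2l_0w),\qquad\mathbb Eb\ge\{w\wedge(\kappa D/2)\}(f_e-3l_0w).$$

In a strong environment, $f_e-3l_0w\ge f_0\nu/8$. Hence $\mathbb Eb\ge c_3q$ for a constant $c_3>0$.

*Step 2 keeps enough strong environments.* By Hoeffding's inequality, it retains a given weak environment, or discards a given informative one, with probability at most $\mathrm e^{-c_1n}$.

Note that $nk\ge knq\ge knq^2\ge C_3^2d$. Conditionally on a first batch satisfying (A.2), the probability of retaining $k$ or more weak environments is at most

$$(\mathrm e|\mathcal E_1|/k)^k\mathrm e^{-c_1nk}\le\mathrm e^{-c_1nk/2}\le\mathrm e^{-d}.$$

Put $z=n$ if $k\ge\ell$, and $z=nq$ otherwise. Then $z\ge C\wedge C_3$ and $kz\ge C_3^2d$. The informative environments fail to reach $\mathcal E_2$ independently, each with probability at most $2\mathrm e^{-c_2z}$, where $c_2=c_1\wedge(1/8)$. At least half of $k$ such environments fail with probability at most $2^k(2\mathrm e^{-c_2z})^{k/2}\le\mathrm e^{-d}$.

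*Step 3 eliminates the rival.* Outside these two events, $|\mathcal E_2|\ge k/2$ and at least a third of $\mathcal E_2$ is strong. By Lemma A.1, $\mathbb E\xi(\beta',\beta^\circ)\ge\mathbb Eb\ge0$ in every environment. For large $C_3$, the sum in step 3 thus has conditional mean at least

$$c_3nq|\mathcal E_2|/3>3\sqrt{n|\mathcal E_2|d/2}.$$

Its terms are conditionally independent and lie in $[-1,1]$. By Hoeffding's inequality, it exceeds its threshold with probability at least $1-\mathrm e^{-d}$.

The total failure probability is at most $6\mathrm e^{-d}$, so Lemma A.3 applies. ∎

### A.3 Two Lemmas for the Lower Bounds

The first lemma is a standard information bound.

**Lemma A.4.** *Let $v$ be uniform on $\{-1,1\}^s$, and let the data have law $P_v$. Suppose $\mathrm{KL}(P_v\|Q)\le s/200$ for all $v$ and some $Q$. Then any estimator $\hat v\in\{-1,1\}^s$ errs in at least $s/10$ coordinates with probability at least $0.38$.*

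*Consequently, if $\beta^v$ are the corresponding vertices of a cube of side $a$, any estimator of $\beta^v$ has error at least $(a/2)\sqrt{s/10}$ with that probability.*

*Proof.* The mutual information is at most $s/200$. Apply the variational formula for relative entropy, with the product of the marginals as reference. This gives

$$\theta\,\mathbb E\langle\hat v,v\rangle\le s/200+\theta^2s/2.$$

With $\theta=1/10$, the expected fraction of errors is at least $0.45$. The required probability is at least $(0.45-0.1)/0.9>0.38$. For the last claim, round to the nearest vertex. ∎

The second lemma constructs the distribution of environment types.

**Lemma A.5.** *Let $d>0$, $M=m/(nd)\ge1$, $k\le m/20$ and $0<\eta\le1/200$. Let $\bar r\ge1$ be an integer. Suppose that*

$$0<q_*\le\eta,\qquad nq_*\le\eta\Lambda_r(d)\quad\text{for }1\le r\le\bar r\wedge n.\tag{A.3}$$

*There is a measure $\pi^\circ$ on $[0,q_*]$, of mass $1-10k/m$, with the following property. Let $\pi$ be $\pi^\circ$ plus an atom of mass $10k/m$ at $q_*$. Put $\pi_r=\pi$ for $r<\bar r$, and $\pi_r=\pi^\circ$ otherwise. Then, with $0/0=0$ and an absolute constant $C$,*

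$$H:=\sum_{r=0}^{n-1}\binom nr(n-r)\frac{(\int q^{r+1}\,\mathrm d\pi_r)^2}{\int q^r(1-q)^{n-r}\,\mathrm d\pi_r}\le\frac{C\eta^2d}m.$$

*Proof.* For $1\le j\le n$, define

$$q_j=\frac{\eta j}nM^{-2^{-j-1}},\qquad w_j=6^{-j}M^{(j+2)2^{-j-1}-1}.$$

Every integer $i$ satisfies $(i+2)2^{-i-1}\le1$. Therefore

$$(j+2-r)2^{-j-1}\le2^{-r},\quad\text{with equality at }j=r.\tag{A.4}$$

Taking $r=0$ shows that $\sum_jw_j\le1/5$. Let $\pi^\circ$ put mass $w_j$ at each $q_j$ that is at most $q_*$. Put its remaining mass, which is at least $3/10$, at zero.

Define $B_r=11(\mathrm e\eta)^rM^{2^{-r}-1}$. By (A.4) and $j^r/r!\le\mathrm e^j$, for $r\ge1$,

$$\int\frac{(nq)^r}{r!}\,\mathrm d\pi^\circ\le\eta^rM^{2^{-r}-1}\sum_{j\ge1}(\mathrm e/6)^j\le B_r/11.$$

By (A.3), the added atom contributes at most $10B_r/11$ when $r\le\bar r\wedge n$.

Fix $r<n$, and write $\mu_i=\int q^i\,\mathrm d\pi_r$. We have shown that $n^i\mu_i/i!\le B_i$ for each positive $i\in\{r,r+1\}$. We bound the $r$th term of $H$ in two cases.

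*Case 1: $r=0$ or $q_r\le q_*$.* Use the atom at zero or at $q_r$, respectively. For $r\ge1$ we have $\binom nr\ge(n/r)^r$ and $(1-q_r)^n\ge\mathrm e^{-2\eta r}$. Hence

$$P_r:=\binom nr\int q^r(1-q)^{n-r}\,\mathrm d\pi_r\ge0.3(\eta/7)^rM^{2^{-r}-1}.$$

The term is at most

$$\frac{(r+1)^2B_{r+1}^2}{nP_r}\le\frac{C\eta^2(r+1)^2(7\mathrm e^2\eta)^r}{nM}.$$

*Case 2: $r\ge1$ and $q_r>q_*$.* Now $\mu_{r+1}\le q_r\mu_r$, and $(1-q)^{n-r}\ge\mathrm e^{-2\eta r}$ on $[0,q_*]$. The term is at most

$$nB_rq_r^2\mathrm e^{2\eta r}=\frac{11\eta^2r^2(\mathrm e^{1+2\eta}\eta)^r}{nM}.$$

Both bounds are summable in $r$, and $1/(nM)=d/m$. ∎

Suppose $m$ types are drawn independently from $\pi$. By the Chernoff bound, fewer than $k$ of them come from the added atom with probability at most $\mathrm e^{-4.05k}<0.02$.

The cases excluded by Lemma A.5 are covered by the following observation:

$$k>m/20\ \text{ or }\ m<nd\quad\Longrightarrow\quad\Psi(d)\wedge1\le6\big\{\sqrt{d/(nk)}\wedge1\big\}.\tag{A.5}$$

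To see this, use $r=1$ if $m\ge nd$, and $r=2$ if $m<nd$ and $n\ge2$. If $m<nd$ and $n=1$, then $d>k$.

### A.4 Proof of Theorem 4.3

For the upper bound, apply Theorem 4.2 with $t=2$, or use $\hat\beta=0$ if its $\delta$ exceeds one. For the lower bound, let $\eta$ be a sufficiently small constant depending on $\tau$. Put $B^2=16\log(\mathrm ep)$ and $d=B^2p$.

*The design.* Let $x_1=1$, and let $x_2,\dots,x_p$ be four-wise independent uniform signs with at most $(2p)^4$ joint values (cf. Alon et al., 1986). To obtain them, take a field of characteristic two with between $p$ and $2p$ elements. Evaluate a uniformly random polynomial of degree at most three at distinct points, and map half of the field to each sign. Then $\mathbb Exx^\top=I$ and $\mathbb E(u^\top x)^4\le3$ for unit $u$.

For $v\in\{-1,1\}^p$, put $g_v(x)=x^\top v/(B\sqrt p)$. Call $v$ *admissible* if $|g_v|\le1$ on the support of $x$. A uniform $v$ is inadmissible with probability at most $2(2p)^4\mathrm e^{-B^2/2}<0.02$.

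*The responses.* Fix $0<q_*\le\eta$. In an environment of type $q\in[0,q_*]$, draw a label $Z\in\{-,0,+\}$ given $x$, with respective probabilities

$$(1-q)\tau-qh_v(x),\qquad q,\qquad(1-q)(1-\tau)+qh_v(x),$$

where $h_v=\Phi(g_v)-\tau$. Given $Z=0$, let $y/q_*$ have density $\phi$. Given $Z=\pm$, let $\pm y$ be uniform on $[q_*,q_*+2]$.

For admissible $v$, we have $\mathbb P\{y\le q_*g_v(x)\mid x\}=\tau$ for every type. So Assumption 2.2 holds with $\beta^v=q_*v/(B\sqrt p)$. Type $q_*$ has density at least $f_0$ on $|y|\le2$ and is therefore informative.

Let $Q$ be the law obtained by replacing $h_v$ with zero. The law of $y$ given $(x,Z)$ does not depend on $(q,v)$, so it suffices to bound divergences for $(x,Z)$. Put

$$\gamma_v=\mathbb Eh_v^2/\bar\tau\le1/(\bar\tau B^2).$$

*The oracle term.* Give $k$ fixed environments type $q_*=\eta\{1\wedge\sqrt{d/(nk)}\}$, and give the rest type zero. The total relative entropy is at most $2nkq_*^2\gamma_v\le p/200$.

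*The second term.* By (A.5), we may assume $m\ge nd$ and $k\le m/20$. Take

$$q_*=\eta\Big\{1\wedge\min_{r\le n}\Lambda_r(d)/n\Big\}.$$

Draw the types independently from the law $\pi$ of Lemma A.5, with $\bar r=n$.

Consider one environment in which $r$ specified labels equal zero. Under $Q$, its other labels are independent and equal to $-$ with probability $\tau$, whatever the type. Summing over these labels and integrating over the covariates gives

$$1+\chi^2=\sum_{r=0}^n\binom nr\frac{\iint(qq')^r\{(1-q)(1-q')+\gamma_vqq'\}^{n-r}\,\mathrm d\pi(q)\,\mathrm d\pi(q')}{\int q^r(1-q)^{n-r}\,\mathrm d\pi(q)}.$$

The right side equals one when $\gamma_v=0$. For small $\eta$, the expression in braces is at most one. The mean value theorem then gives $\chi^2\le\gamma_vH$. The relative entropy of all $m$ environments is at most $m\gamma_vH\le p/200$.

In either construction, Lemma A.4 gives error at least $q_*/(B\sqrt{10})$ with probability at least $0.38$. The random model lies outside $\mathcal P$ with probability at most $0.04$. Hence $\mathfrak R(\mathcal P)\ge q_*/(B\sqrt{10})$. Taking the larger of the two values of $q_*$ proves the theorem. ∎

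### A.5 Proof of Theorem 4.4(ii) and (iii)

Let $x_2,\dots,x_p$ be independent uniform signs, independent of $y$. Only the intercept will vary. Again, $\eta$ is a sufficiently small constant depending on $\tau$.

*The models.* For $0<q_*\le\eta$, put

$$\Delta=2q_*/\bar\tau\le1,\qquad\varphi(y)=(y-\Delta)_+\mathrm e^{-(y-\Delta)}.$$

For a type $q\in[0,q_*]$ and $v\in\{-1,0,1\}$, write $\alpha=q/\Delta\le\bar\tau/2$. Give $y$ the density

$$f_{q,v}(y)=\alpha\phi(y)+\{\tau-\alpha\Phi(v\Delta)\}\varphi(-y)+\{1-\tau-\alpha+\alpha\Phi(v\Delta)\}\varphi(y).$$

This is a mixture of $1$-Lipschitz densities, and its distribution function equals $\tau$ at $v\Delta$. Type $q_*$ is informative. The hypotheses are $v=\pm1$, and $v=0$ defines the reference law.

*Marked observations.* Mark an observation if it comes from the component $\phi$ and satisfies $|y|\le2\Delta$. Revealing the marks cannot decrease a divergence. The marking probability is $b_0q$, where

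$$b_0=\Delta^{-1}\int_{-2\Delta}^{2\Delta}\phi\in[c(\tau),2].$$

The law of a marked observation does not depend on $(q,v)$.

Let $g_{q,v}$ be the sub-density of an unmarked observation. Put

$$f_\circ(y)=\tau\varphi(-y)+(1-\tau)\varphi(y),\qquad\bar g(y)=f_\circ(y)+\phi(y)\mathbf 1\{|y|>2\Delta\}.$$

Directly from the definitions,

$$f_\circ/2\le g_{q,v}\le\bar g,\qquad|g_{q,v}-g_{q,0}|\le(2q/\bar\tau)g_{q,0}.\tag{A.6}$$

For $|y|>2\Delta$ we have $f_\circ(y)\ge\bar\tau|y|\mathrm e^{-|y|}/2$. Consequently, uniformly in $\Delta$,

$$\int_{|y|>\Delta}\bar g^{\,2-\theta}f_\circ^{\,\theta-1}\le2+C\int\phi(y)\mathrm e^{|y|}|y|^{\theta-1}\,\mathrm dy\le C/\theta,\qquad0<\theta\le1.\tag{A.7}$$

First give $k$ fixed environments type $q_*=\eta/\sqrt{nk}$, and give the rest type zero. By (A.6), the total relative entropy is at most $4\eta^2/\bar\tau^2$. Lemma A.4 yields

$$\mathfrak R(\mathcal P_{\rm Lip})\ge\eta/\sqrt{nk}.\tag{A.8}$$

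Now suppose $k\le m/20$. Put $d=1/\Gamma$, where the constant in $\Gamma$ is at least two and is fixed below. Then $m\ge nd$. Choose $q_*$ and $\bar r$ satisfying (A.3), and draw the types independently from $\pi$.

Call an environment *exposed* if its type comes from the added atom and it has at least $\bar r$ marks. We reveal this event as well. The $\chi^2$ divergence of one environment is then the sum of an unexposed part and an exposed part.

*The unexposed part.* With $r$ marks, the relevant measure on types is $\pi_r$. The case $r=n$ contributes zero. For $r<n$, write $\mu_i=\int q^i\,\mathrm d\pi_r$ and

$$F_i=\int q^{r+i}g_{q,0}^{\otimes(n-r)}\,\mathrm d\pi_r,\qquad i=0,1.$$

Since $2q/\bar\tau\le1$, (A.6) gives

$$\big|g_{q,v}^{\otimes(n-r)}-g_{q,0}^{\otimes(n-r)}\big|\le2^n(2q/\bar\tau)g_{q,0}^{\otimes(n-r)}.$$

The unexposed part is therefore at most $C^n\sum_{r<n}\binom nr\int F_1^2/F_0$. Terms with $\mu_r=0$ vanish.

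For the other terms, we have

$$F_1\le q_*F_0,\qquad F_1\le\mu_{r+1}\bar g^{\otimes(n-r)},\qquad F_0\ge\mu_r(f_\circ/2)^{\otimes(n-r)}.$$

The first inequality gives $F_1^2/F_0\le q_*^\theta F_1^{2-\theta}F_0^{\theta-1}$. Combining the other two with (A.7) and $\mu_{r+1}\le q_*$, we obtain

$$\int\frac{F_1^2}{F_0}\le\Big(\frac C\theta\Big)^n\Big(\frac{\mu_{r+1}^2}{\mu_r}\Big)^{1-\theta}q_*^{2\theta}\le\Big(\frac C\theta\Big)^n\Big(\frac mk\Big)^{2\theta}\Big\{\frac{\mu_{r+1}^2}{\mu_r}+\Big(\frac{kq_*}m\Big)^2\Big\}.$$

The first terms in braces, weighted by $\binom nr$, sum to at most $H$. The case $r=1$ of (A.3) gives $(kq_*/m)^2\le\eta^2d/m$.

Take $\theta=n/(n+\ell)$, so that $(m/k)^{2\theta}\le\mathrm e^{2n}$. By Lemma A.5, the unexposed part is at most

$$\{C(1+\ell/n)\}^n\,\eta^2d/m,$$

with $C$ depending only on $\tau$. We use this $C$ in $\Gamma$. The bound then equals $\eta^2/m$.

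*The exposed part.* By (A.6), for small $\eta$,

$$\epsilon:=\int\frac{(g_{q_*,v}-g_{q_*,0})^2}{g_{q_*,0}}\le\frac{4q_*^2}{\bar\tau^2}\le b_0q_*.$$

The exposed part equals

$$\frac{10k}m\sum_{r=\bar r}^{n-1}\binom nr(b_0q_*)^r\big\{(1-b_0q_*+\epsilon)^{n-r}-(1-b_0q_*)^{n-r}\big\}.$$

The difference in braces is at most $n\epsilon$. The relative entropy of all $m$ environments is thus at most

$$\eta^2+\frac{40knq_*^2}{\bar\tau^2}\sum_{r=\bar r}^{n-1}\Big(\frac{2\mathrm enq_*}r\Big)^r.\tag{A.9}$$

The random model lies in $\mathcal P_{\rm Lip}$ with probability at least $0.98$. Whenever (A.9) is at most $1/200$, Lemma A.4 therefore gives $\mathfrak R(\mathcal P_{\rm Lip})\ge\Delta\ge q_*$.

*Proof of (iii).* Take $\bar r=n$ and $q_*=\eta\{1\wedge\min_{r\le n}\Lambda_r(1/\Gamma)/n\}$. The sum in (A.9) is empty, and $\Lambda_r(1/\Gamma)\ge\Lambda_r(1)/\Gamma$. Together with (A.8), this proves (iii) for $k\le m/20$. For larger $k$, use (A.5) and (A.8).

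*Proof of (ii).* Put $\rho=\ell/n$ and $z=\sqrt{n/k}$. Since $n^*\le2\ell$, the hypothesis gives $\rho\ge1/(2c_W)$. For small $c_W$ this forces $k\le m/20$.

If $z>1$, then $k<n\le\ell$, and the hypothesis reads

$$z\le\sqrt{c_W}\log(\mathrm e\ell/k)=\sqrt{c_W}\,(1+\log\rho+2\log z).$$

Thus $z\le1\vee(4\sqrt{c_W}\log\rho)$ for small $c_W$. By decreasing $c_W$, we can make $\rho$ as large and $z/\log\rho$ as small as required.

Choose $q_*=\eta\wedge(W/\sqrt{nk})$ and $\bar r=\lfloor\frac14\log_2\rho\rfloor$. For $r\le\bar r\wedge n$ and large $\rho$,

$$2^{-r}\log(m/k)-\log\Gamma\ge n\big[\tfrac12\rho^{3/4}-\log\{C(1+\rho)\}\big]\ge n\sqrt\rho.$$

Since $(1-2^{-r})/r\le1/2$, it follows that

$$\Lambda_r(1/\Gamma)\ge(n/k)^{(1-2^{-r})/r}\big\{(m/k)^{2^{-r}}/\Gamma\big\}^{1/r}\ge(1\wedge z)\mathrm e^{\sqrt\rho}\ge Wz/\eta.$$

As $nq_*\le Wz$, condition (A.3) holds.

For small $c_W$ we also have $\bar r\ge11Wz$. The sum in (A.9) is then at most $2^{1-\bar r}$. Since $knq_*^2\le W^2$, the quantity (A.9) is at most $1/200$ for large $\rho$. This proves (ii) with $c=\eta$. ∎

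### A.6 Proof of Theorem 4.1

Let $x_2,\dots,x_p$ be independent uniform signs. Put

$$a=\min\{1/p,\ \sqrt{m/n}/k\},\qquad f_1=\bar\tau/10.$$

For $S\subseteq\{2,\dots,p\}$, let $\beta^S$ equal $a$ on $S$ and zero elsewhere. Write $V_S=\sum_{j\ge2,\,j\notin S}x_j$.

Let $\phi_0(y)=\frac15\{1\wedge(3-|y|)_+\}$, and let $\phi_1$ be the symmetric triangular density on $[4,6]$. Given $x$, let $y$ have density

$$\alpha\phi_0(y)+\{\tau-\alpha/2+u(x)\}\phi_1(-y)+\{1-\tau-\alpha/2-u(x)\}\phi_1(y),$$

where

$$(\alpha,u)=\begin{cases}(\bar\tau/2,\ -f_1aV_\emptyset),&e\in\mathcal I,\\[2pt](0,\ \frac k{m-k}f_1aV_S),&e\notin\mathcal I.\end{cases}$$

Since $|u|\le f_1$, these are densities. They are $1$-Lipschitz and bounded by one, as are all their mixtures and translates. On $[-2,2]$ the distribution function is $\tau+u+\alpha y/5$. Because $|x^\top\beta^S|\le1$,

$$\mathbb P(y\le x^\top\beta^S\mid x)-\tau=\begin{cases}-f_1aV_S,&e\in\mathcal I,\\[2pt]\frac k{m-k}f_1aV_S,&e\notin\mathcal I.\end{cases}$$

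Each expression has mean zero given $x_S$, so (1.1) holds. Their sum over environments vanishes for every $x$. Hence $G=\emptyset$, and the identification condition of FJ is vacuous.

In $\mathcal I$ the noise density equals $f_1\ge f_0$ on $[-1,1]$, and in the other environments it vanishes there. The averaged density at zero is $f_1k/m$. The design is isotropic and sub-Gaussian with constant one. This proves (i).

The data from $\mathcal I$ have the same law for every $S$. Define the reference law by setting $u=0$ outside $\mathcal I$. Revealing the mixture component bounds the total relative entropy by

$$\frac{n(m-k)\,\mathbb Eu^2}{\bar\tau}\le\frac{2nk^2f_1^2a^2(p-1)}{m\bar\tau}\le\frac{p-1}{200}.$$

Lemma A.4 gives error at least $(a/2)\sqrt{(p-1)/10}\ge a\sqrt p/10$ with probability at least $0.38$. This proves (ii). ∎

### A.7 Proof of Proposition 4.5

The statistic $\tilde{\mathsf J}(\beta)$ averages $m\lfloor n/2\rfloor\ge nm/3$ independent terms. Each is bounded in absolute value by $\|x_{2i-1}\|\|x_{2i}\|$, whose second moment is at most $p^2\sigma^4$.

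For fixed data, the vector of terms depends on $\beta$ only through its support and the indicators $\mathbf 1\{y\le x^\top\beta\}$. By Sauer's lemma, it takes at most $2^p(nm+1)^{p+1}$ values. Symmetrization and the maximal inequality for finitely many Rademacher sums give

$$\mathbb E\sup_\beta|\tilde{\mathsf J}(\beta)-\mathsf J(\beta)|\le C\sigma^2\sqrt{p^3\log(nm)/(nm)}.$$

Suppose the supremum is below $s_0/2$. Then $\beta^*$ is retained, because $\mathsf J(\beta^*)=0$. Every retained $\beta$ has $\mathsf J(\beta)<s_-$, so its support avoids $G$. Markov's inequality completes the proof. ∎
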